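# Reaching 1 − 1/e for Online Submodular Maximization on Byzantine Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which examples to label or which data to buy can often be posed as maximizing a monotone submodular function under a budget, with each choice made on arrival and never revised. The strong guarantees known for this task assume that the whole input arrives in random order. We study the *Byzantine* secretary model, in which an adversary inserts any number of additional elements at times of its choice. Does the random-order ratio survive?

We show that it does. Building on the adaptive thresholds of Norouzi-Fard et al. (2018), we design an online algorithm, RUMBA, that selects at most $k$ elements and has competitive ratio $1-1/e-O(\sqrt{\log k/k})$. It makes two function evaluations per element and needs no estimate of the optimum. Its guarantee is independent of the stream length and of the amount of corruption. We also show that no online algorithm exceeds $1-1/e+O(\sqrt{\log k/k})$, whatever its running time. The algorithm extends to packing constraints with large capacities, and its analysis yields an improved descending procurement auction.

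## 1 Introduction

Learning systems often have to commit to data as it appears. A label must be requested, or a contributor paid, before the rest of the input is known. When the value of the selected data has diminishing returns, this is the *submodular secretary problem*: choose at most $k$ elements, irrevocably, so as to maximize a monotone submodular function. Offline, the greedy algorithm achieves the ratio $1-1/e$ (Nemhauser et al., 1978). Abdi et al. (2026) recently approached the same ratio online for large $k$, provided that the arrival order is uniformly random.

Real streams also contain bursts, outliers and planted data. The Byzantine model of Bradac et al. (2020) captures this. *Green* elements arrive at independent uniform times in $[0,1]$, while *red* elements arrive at times fixed by an adversary. The algorithm sees times but not colors. It competes with $\mathrm{OPT}$, the value of the best green solution that avoids the single most valuable green element.

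For additive objectives, Bradac et al. obtain the ratio $1-\varepsilon$ when $k\ge\mathrm{poly}(\varepsilon^{-1}\log n)$, where $n$ is the stream length. Much less is known for submodular objectives. If $\mathrm{OPT}$ is given, a fixed threshold achieves $1/2$ in any order (Badanidiyuru et al., 2014). We know of no earlier online algorithm that does better in the presence of red elements. Garg et al. (2020) asked whether random-order guarantees can be retained by algorithms that tolerate such distortions. For submodular objectives they treated only the streaming setting, where decisions can be postponed. What is the best ratio when they cannot?

We start with a limit that holds regardless of computational power.

**Theorem 1.1.** *No online algorithm for the Byzantine submodular secretary problem with cardinality constraint $k$ has competitive ratio above $1-1/e+O(\sqrt{\log k/k})$.*

Our main result is that this limit can be approached. We start from SALSA, the streaming algorithm of Norouzi-Fard et al. (2018). It selects an element when its marginal gain clears a threshold, and it beats $1/2$ in random order by changing the threshold along the stream. Garg et al. observed that this argument tolerates injected elements. However, SALSA keeps several solutions and several guesses of $\mathrm{OPT}$ in parallel, and its proven advantage over $1/2$ is below $10^{-13}$. Our algorithm RUMBA (RobUst Maximization with Budget-Adaptive thresholds) keeps one solution and moves its threshold continuously.

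**Theorem 1.2 (Main Theorem).** *In the Byzantine model, RUMBA selects online a set $S$ of at most $k$ elements with*
$$\mathbb E[f(S)]\ge\Big(1-1/e-O\big(\sqrt{\log k/k}\big)\Big)\mathrm{OPT}.$$
*It evaluates $f$ at most twice per element, stores no rejected elements, and knows neither $n$ nor $\mathrm{OPT}$.*

The two theorems determine the optimal ratio as $k\to\infty$. We prove Theorem 1.2 in a more general form.

**Theorem 1.3.** *Consider $d$ packing constraints with coefficients in $[0,1]$ and capacity $B\ge1$. Let $r$ be a known bound on the cardinality of a feasible set, and let $N=\max\{r,d,B,20\}$. RUMBA always returns a feasible set, and in the Byzantine model*
$$\mathbb E[f(S)]\ge\Big(1-1/e-140\sqrt{\ln N/B}\Big)\mathrm{OPT}.$$

**Applications.** A threshold can also serve as a price. Deng et al. (2024) study buying from sellers with private costs $c$ so as to maximize the welfare $f(S)-c(S)$. Their sealed-bid auction guarantees $(1-1/e)f(O)-c(O)$ against an optimal set $O$. Their descending auctions reach the coefficient $1/2$, and they raise the possibility that no descending auction does better. In Section 4 we obtain $1-1/e$ with a descending auction whose schedule is randomized.

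**Related work.** The submodular secretary problem was introduced by Gupta et al. (2010) and Bateni et al. (2013), and the ratios were improved by Kesselheim and Tönnis (2017), among others. Abdi et al. (2026) obtain $1-1/e-O(\log(k+1)/\sqrt k)$ with at most $4n+1$ queries. Their theorem concerns uncorrupted streams, where the benchmark can keep the top element.

In the Byzantine model, Argue et al. (2022) give a constant ratio for additive packing problems with polylogarithmic capacities. We use the same benchmark as they and Bradac et al. do. The top green element is excluded because a lone green element can be hidden in a rising sequence of red ones.

In random-order streaming, Agrawal et al. (2019) and Liu et al. (2021) improved SALSA to $1-1/e-\varepsilon$. Their algorithms choose the best element of a window after the window has ended, so they are not online. Garg et al. (2020) obtain $0.55$ for streaming under injections without timestamps, using memory exponential in $k$. That algorithm is revisited by Woodruff et al. (2026).

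Several of our tools come from earlier work.

- Multiplicative price updates are standard in online packing (Agrawal and Devanur, 2015; Gupta and Molinaro, 2016). Argue et al. use learned prices in the Byzantine model.
- The weight $e^{t-1}$ is that of the distorted objective (Feldman, 2021; Harshaw et al., 2019).
- The observation that a rejected element leaves a greedy run unchanged is used by Barbosa et al. (2015), Agrawal et al. (2019) and Liu et al. (2021).
- Bradac et al. deal with enormous red values by catching them with small probability. We make this device independent of $n$ by an argument in the style of Borel's growth lemma.
- Our hard instance uses independent partitions, as in Feige (1998) and McGregor and Vu (2019).

## 2 Preliminaries

Let $V$ be a finite ground set and $f:2^V\to\mathbb R_+$ a monotone submodular function with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $f(u)=f(\{u\})$. The algorithm can evaluate $f$ on sets of elements that have arrived.

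### Byzantine arrivals under packing constraints

Each element $u$ has sizes $a_1(u),\dots,a_d(u)\in[0,1]$, revealed on arrival. A set $S$ is *feasible* if $\sum_{u\in S}a_i(u)\le B$ for every $i$. The cardinality constraint is the case $d=1$, $a_1\equiv1$, $B=r=k$.

The adversary fixes $f$, the sizes, the colors, and a time $t_u\in[0,1]$ for each red element, with ties ordered as it likes. Then each green element draws an independent uniform time. The algorithm sees the elements with their times, in order, and accepts or rejects each one immediately.

Let $g_1,g_2$ be the two green elements of largest value, with $f(g_1)\ge f(g_2)$. The benchmark $\mathrm{OPT}$ is the largest value of a feasible green set not containing $g_1$. We may assume $\mathrm{OPT}>0$. With $v=f(g_2)$ we have $v\le\mathrm{OPT}\le Nv$.

We write $S_t$ for the set accepted strictly before time $t$, and $S$ for the output. The parameters are
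$$\eta=\sqrt{\ln N/B},\qquad \delta=1/N,\qquad \Delta=28\eta,\qquad \Lambda=N^{13},\qquad w(t)=e^{t-1}.$$
If $\eta>1/200$, then the empty set satisfies Theorem 1.3, so we assume $\eta\le1/200$. Note that $1/N\le\eta$ and $\eta B=(\ln N)/\eta\ge2/\eta$.

## 3 Overview of RUMBA

This section describes the algorithm and the intuition behind it, mostly for the cardinality constraint. The proofs are in Appendix A.

Call an element $u$ a *spike* if $f(u)>N^{10}v$ and $u$ is either $g_1$ or a red element with $t_u\ge\delta$. Whether a spike exists is a property of the instance and does not depend on the green arrival times. We use one procedure for each case.

**Case: there is no spike.** Suppose that we accept an element when its marginal gain is at least a threshold $\lambda$. We raise $\lambda$ slightly after each acceptance and let it decay in between, so that elements are accepted at rate about $k$.

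Split each accepted gain into the threshold and the surplus above it. The thresholds contribute at rate $k\lambda$, whatever the colors of the accepted elements. Optimal elements arrive at rate $k$, with average marginal gain at least $(\mathrm{OPT}-f(S_t))/k$. Their surplus therefore accrues at rate at least $\mathrm{OPT}-f(S_t)-k\lambda$.

When the two rates are added, $\lambda$ cancels. The adversary can move the threshold, but $f(S_t)$ still grows at rate $\mathrm{OPT}-f(S_t)$, which leads to $1-1/e$ at time $1$.

One difficulty is that raising the threshold consumes budget, so a rising sequence of nearly worthless red elements could exhaust it. We therefore confine the threshold to a polynomial range around an *anchor* $A$. An element of value above $\Lambda A$ is a *trigger*, and its value becomes the new anchor. The procedure then pauses for time $\Delta$, which saves enough budget to climb through the new range. Once a green element of non-negligible value has been seen, at most one more trigger can occur.

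**Algorithm 1: PACE**

1. $S:=\emptyset$, $A:=0$, $\mathit{wake}:=\infty$, and $\lambda_i:=0$ for all $i$
2. Between arrivals, let each $\lambda_i$ decay by $\dot\lambda_i=-\eta B\lambda_i$, stopping at the floor $A/\Lambda$
3. **for** each element $u$ with $t_u\ge\delta$ **do**
4. &emsp;**if** $f(u)>\Lambda A$ **then**
5. &emsp;&emsp;**if** $t_u\ge\mathit{wake}$ **then** $S:=S\cup\{u\}$
6. &emsp;&emsp;$A:=f(u)$, $\mathit{wake}:=t_u+\Delta$, and $\lambda_i:=A/\Lambda$ for all $i$
7. &emsp;**else if** $t_u\ge\mathit{wake}$ and $f(u\mid S)\ge\sum_i\lambda_ia_i(u)$ **then**
8. &emsp;&emsp;$S:=S\cup\{u\}$, and $\lambda_i:=\lambda_ie^{\eta a_i(u)}$ for all $i$
9. **return** $S$

**Case: there is a spike.** A spike can push the anchor so high that PACE rejects every green element. But if its value is $Hv$, it suffices to catch a comparable element with probability about $H^{-1/2}$.

We show that some very valuable element is preceded by an interval of length $H^{-1/8}$ with no much larger red element. If $g_2$ lands in that interval, then the largest value seen there is within $O(\log H)$ doublings of the target. Both the interval and the number of doublings can be guessed.

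**Algorithm 2: LOTTERY**

1. Draw an integer $\ell\ge1$ with probability $2^{-\ell}$
2. Draw $I$ uniformly from the intervals $[b2^{-\ell},(b+1)2^{-\ell})$, $0\le b<2^\ell$
3. Draw $s$ uniformly from $\{-8,-7,\dots,8\ell-8\}$
4. Let $M$ be the largest $f(u)$ with $t_u\in I$, or $0$ if there is none
5. Accept only the first element $u$ that arrives after $I$ and has $f(u)\ge2^sM$

RUMBA runs LOTTERY with probability $1/N$ and runs PACE otherwise.

## 4 ONE-OFFER Auction

In this section each element $u$ is a seller with a private cost $c_u\ge0$, and there is no packing constraint.

**Algorithm 3: ONE-OFFER**

1. $S:=\emptyset$; draw an independent uniform $t_u\in[0,1]$ for each seller
2. **for** each seller $u$ in increasing order of $t_u$ **do**
3. &emsp;Offer the payment $w(t_u)f(u\mid S)$, and add $u$ to $S$ if she accepts
4. **return** $S$

This is a descending auction: the price of $u$ starts at $f(u)$ and is lowered once, to her offer. The stochastic distorted greedy algorithm of Harshaw et al. (2019) uses essentially the same test, but it samples with replacement. A seller could then refuse and wait for a better offer, so it matters that she is approached only once.

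**Theorem 4.1.** *ONE-OFFER is truthful and individually rational, and its payments total at most $f(S)$. For every set $O$,*
$$\mathbb E[f(S)-c(S)]\ge(1-1/e)f(O)-c(O).$$

*Proof.* Each seller receives one offer, which she cannot influence. It is therefore optimal for her to accept exactly when it covers her cost. Each payment is at most the seller's marginal gain, and these gains sum to $f(S)$.

Seller $u$ accepts exactly when $f(u\mid S)\ge p_u:=c_u/w(t_u)$, and a refusal has no effect on later offers. Apply Lemma A.4 with all sellers green, $q\equiv1$ and $\varepsilon=0$. Since $w(t_u)p_u=c_u$ and $\int_0^1w=1-1/e$, the claim follows. ∎

The guarantee is in expectation and uses the auctioneer's control of the order. It does not apply to adversarial schedules.

## 5 Conclusion

We have shown that the optimal competitive ratio of the Byzantine submodular secretary problem tends to $1-1/e$ as the budget grows, however many adversarial elements are present. We did not optimize the constants, and the bound is informative only for large budgets.

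Two features of the model matter in the proof. Performance is measured in expectation, and on instances with a spike our guarantee comes from a rare, very valuable outcome. Also, the red elements are fixed before the green times are drawn. The best ratio against an adversary that reacts to past arrivals remains open, as does the exact ratio for small $k$.

## A Analysis of the Algorithm

We first analyze LOTTERY on instances with a spike. We then analyze PACE on the remaining instances, treating separately those whose optimum has few significant elements.

### A.1 The spiked case

**Theorem A.1.** *If there is a spike, then LOTTERY has expected value at least $N\cdot\mathrm{OPT}$.*

*Proof.* Define the *height* of $u$ as $H_u=f(u)/v$. We first find a target $z$ of height $H>N^{10}$ and an interval $J\subseteq[0,1]$ of length $H^{-1/8}$ in which every red element has height at most $2^8H$. We use that $2N^{-10/8}\le\delta$.

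Suppose there is a red spike. Among all red elements of height above $N^{10}$, let $z$ maximize $t_z-2H_z^{-1/8}$. The spike shows that this maximum is nonnegative, so $J=[t_z-H^{-1/8},t_z)$ lies in $[0,1]$. A red element $u$ in $J$ with $H_u>2^8H$ would satisfy
$$t_u-2H_u^{-1/8}>t_z-H^{-1/8}-H^{-1/8},$$
contradicting the choice of $z$.

If there is no red spike, take $z=g_1$ and $J=[\frac12-H^{-1/8},\frac12)$. Then $J\subseteq[\delta,1]$, so red elements in $J$ have height at most $N^{10}<H$.

Let $\ell$ be the least integer with $2^{-\ell}\le H^{-1/8}/2$. Then $2^\ell<4H^{1/8}$ and $H\le2^{8\ell-8}$, and $J$ contains a dyadic interval $I$ of length $2^{-\ell}$. Consider the event that $g_2$ arrives in $I$, that $g_1$ does not, and that $z$ arrives after $I$. In both cases it has probability at least $2^{-\ell}/2$.

On this event the largest value $M$ in $I$ satisfies $v\le M\le2^8Hv$. Hence $s=\lfloor\log_2(Hv/M)\rfloor$ lies in $\{-8,\dots,8\ell-8\}$, and $Hv/2<2^sM\le f(z)$. If LOTTERY draws these $\ell$, $I$ and $s$, then it accepts either $z$ or an earlier element of value above $Hv/2$.

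Since $8\ell+1\le4.5\cdot2^\ell$, all of this happens with probability at least
$$\frac{2^{-\ell}}2\cdot\frac{2^{-2\ell}}{8\ell+1}\ge\frac{2^{-4\ell}}9\ge\frac1{2304\sqrt H}.$$
The expected value is therefore at least $\sqrt H\,v/4608\ge N^5v/4608\ge N^2v\ge N\cdot\mathrm{OPT}$. ∎

### A.2 General case

Call PACE *active* at time $t$ if $t\ge\mathit{wake}$. An *epoch* runs from just after a trigger up to and including the next trigger, or to the end of the stream. An acceptance in line 8 is *ordinary*.

Define the *price* $p_u$ of an element as follows:

- $p_u=\infty$ if PACE is inactive when $u$ arrives, which includes $t_u<\delta$;
- $p_u=0$ if PACE is active and $u$ is a trigger;
- $p_u=\sum_i\lambda_ia_i(u)$ otherwise.

An element is accepted exactly when its marginal gain is at least its price. By convexity of the exponential, an ordinary acceptance of $u$ raises $\sum_i\lambda_i$ by
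$$\sum_i\lambda_i\big(e^{\eta a_i(u)}-1\big)\le(e^\eta-1)p_u.\tag{1}$$

**Lemma A.2.** *On every instance, PACE returns a feasible set.*

*Proof.* Consider the run up to and including some acceptance, and assume inductively that the previously accepted set is feasible. Then there have been at most $r+1\le2N$ acceptances.

Fix a resource $i$ and an epoch that contains an acceptance. Let $A$ be its anchor. Its length so far is $\Delta+T$, where $T\ge0$ is its active time. Every ordinary acceptance in it has $p_u\le f(u)\le\Lambda A$. By (1), throughout the epoch,
$$\lambda_i\le A/\Lambda+2N\cdot2\eta\Lambda A\le N\Lambda A.$$

Let $U$ be the amount of resource $i$ used by the ordinary acceptances of the epoch. The quantity $\ln\lambda_i$ starts at $\ln(A/\Lambda)$, gains $\eta U$ from acceptances, and loses at most $\eta BT$ from decay. Thus $\eta U-\eta BT\le\ln(N\Lambda^2)=27\ln N$, that is, $U\le BT+27\eta B$.

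A closing trigger uses at most $1\le\eta B$ more. So the epoch uses at most $B(T+\Delta)$, which is $B$ times its length. The lengths of the epochs sum to at most $1$. ∎

The next lemma is the core of the analysis. It does not depend on how the prices are chosen.

**Definition A.3.** A *threshold rule* gives each element $u$ a price $p_u\in[0,\infty]$, determined by $u$, $t_u$ and the earlier arrivals. It accepts $u$ exactly when its marginal gain is at least $p_u$. The rule is *forgetful* if, after rejecting an element at a finite price, it continues as if that element had never arrived.

PACE is forgetful, since an element rejected at a finite price is not a trigger and changes no variable.

For a set $O$, fix an order and let $O_{<o}$ be the set of elements preceding $o$. Define
$$\varphi_o=f(o\mid O_{<o}),\qquad h_o(X)=f(o\mid X\cup O_{<o}).$$
Then $\sum_o\varphi_o=f(O)$, and $h_o(X)=0$ when $o\in X$. Moreover,
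$$0\le h_o(X)\le\min\{\varphi_o,\,f(o\mid X)\},\qquad\sum_{o\in O}h_o(X)\ge f(O)-f(X).\tag{2}$$

A superscript $-o$ refers to the run with $o$ deleted from the stream. For green $o$, that run is independent of $t_o$ and agrees with the real run before time $t_o$.

**Lemma A.4.** *Consider a forgetful threshold rule and a green set $O$ with $\mathbb P[p_o=\infty]\le\varepsilon$ for all $o\in O$. For every measurable $q:[0,1]\to[0,1]$,*
$$\mathbb E\Big[f(S)-\sum_{u\in S}w(t_u)p_u\Big]\ge\Big(\int_0^1wq\,dt-2\varepsilon\Big)f(O)-\mathbb E\Big[\sum_{o\in O:\,p_o<\infty}w(t_o)q(t_o)p_o\Big].$$

*Proof.* Let $m_u$ be the marginal gain of $u$ on arrival. Since $1=w(t_u)+\int_{t_u}^1w$,
$$f(S)-\sum_{u\in S}w(t_u)p_u=\int_0^1w(t)f(S_t)\,dt+\sum_{u\in S}w(t_u)(m_u-p_u).\tag{3}$$

Every term of the last sum is nonnegative, so we may keep only those from $O$. Almost surely, no green element shares its time with another element, and then $m_o=f(o\mid S_{t_o})$. An element $o$ with a finite price contributes
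$$w(t_o)\max\{m_o-p_o,0\}\ge w(t_o)q(t_o)\big(h_o(S_{t_o})-p_o\big).$$
By (2), the last sum in (3) is therefore at least
$$\sum_{o\in O}w(t_o)q(t_o)h_o(S_{t_o})-\sum_{o:\,p_o=\infty}\varphi_o-\sum_{o:\,p_o<\infty}w(t_o)q(t_o)p_o.\tag{4}$$

The middle sum has expectation at most $\varepsilon f(O)$. For the first sum, $S_{t_o}=S^{-o}_{t_o}$ and independence give
$$\mathbb E\big[w(t_o)q(t_o)h_o(S_{t_o})\big]=\int_0^1w(t)q(t)\,\mathbb E[h_o(S_t^{-o})]\,dt.$$

We claim that, for every $t$,
$$h_o(S_t)\le h_o(S_t^{-o})+\varphi_o\mathbf 1[p_o=\infty].$$
If $t\le t_o$, or if $o$ was rejected at a finite price, then $S_t=S_t^{-o}$. If $o\in S_t$, then the left side is zero. In the remaining case $p_o=\infty$, and the left side is at most $\varphi_o$.

Summing over $o$ and using (2), the first sum in (4) has expectation at least
$$\int_0^1w(t)q(t)\big(f(O)-\mathbb E[f(S_t)]\big)\,dt-\varepsilon f(O).$$
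Substitute this into (3). The total coefficient of $\mathbb E[f(S_t)]$ is $w(t)(1-q(t))\ge0$, so those terms can be dropped. ∎

**For the rest of Appendix A.2 and in Appendix A.3, we assume that there is no spike.** Every element processed by PACE then has value at most $N^{10}\mathrm{OPT}$.

Take a solution attaining $\mathrm{OPT}$ and delete its elements of value below $\mathrm{OPT}/N^2$. Call the result $O$, and let $j=|O|$. At most $N$ elements were deleted, so $j\ge1$ and
$$(1-\eta)\mathrm{OPT}\le f(O)\le\mathrm{OPT}.\tag{5}$$
The set $\Gamma=O\cup\{g_1\}$ has $j+1$ elements, each of value at least $\mathrm{OPT}/N^2$.

**Lemma A.5.** *In any run, including one with an element deleted, PACE is inactive for total time at most $2\Delta$ after it has processed an element of $\Gamma$. Consequently, for every $g\in\Gamma$,*
$$\mathbb P[p_g=\infty]\le57\eta+\frac1{j+1}.$$

*Proof.* After an element of $\Gamma$ is processed, we have $\Lambda A\ge\mathrm{OPT}/N^2$, whether or not it was a trigger. A further trigger makes $A>\mathrm{OPT}/N^2$. Then $\Lambda A>N^{11}\mathrm{OPT}$, and no other trigger is possible. So at most two pauses remain, counting one that may be in progress.

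The probability that $p_g=\infty$ equals the expected inactive time of the run without $g$. Let $\sigma$ be the first arrival time in $[\delta,1]$ among the other $j$ elements of $\Gamma$, or $1$ if there is none. The inactive time is at most $\sigma+2\Delta$, and
$$\mathbb E[\sigma]=\delta+\int_0^{1-\delta}(1-x)^j\,dx\le\delta+\frac1{j+1}.$$
Finally, $\delta+2\Delta\le57\eta$. ∎

Let $\lambda_i(t)$ be the value of $\lambda_i$ at time $t$, before any arrival at that time, if PACE is active. Let it be $0$ otherwise. Put $\lambda(t)=\sum_i\lambda_i(t)$.

**Lemma A.6.** *In any run, including one with an element deleted, $\lambda(t)\le N^{11}\mathrm{OPT}$ for all $t$. Moreover, for every $T\le1$,*
$$B\int_0^Tw(t)\lambda(t)\,dt\le(1+2\eta)\sum_{u\in S_T}w(t_u)p_u+\frac{\mathrm{OPT}}N.$$

*Proof.* The excess of $\lambda_i$ over its floor starts each epoch at zero. Between acceptances it decays at exponential rate at least $\eta B$. The floors sum to at most $dN^{10}\mathrm{OPT}/\Lambda\le\mathrm{OPT}/N^2$. By (1),
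$$\lambda(t)\le\frac{\mathrm{OPT}}{N^2}+(e^\eta-1)\sum_{u\in S_t}p_u\,e^{-\eta B(t-t_u)}.$$

The first claim follows because $\sum_{u\in S}p_u\le f(S)\le N^{11}\mathrm{OPT}$.

For the second claim, multiply by $Bw(t)$ and integrate. Since $w(t)=w(t_u)e^{t-t_u}$, the coefficient of $w(t_u)p_u$ is at most
$$\frac{(e^\eta-1)B}{\eta B-1}\le\frac{1+\eta}{1-\eta/2}\le1+2\eta.\qquad∎$$

It remains to compare the prices quoted to $O$ with the prices of the accepted elements. Current prices are correlated with how much of $O$ is still to come, and we use $q$ to absorb this dependence. Set
$$\gamma(t)=\frac{7\eta}{\sqrt{1-t}},\qquad q(t)=\max\{0,\,1-2\eta-\gamma(t)\}.$$
Since $\int_0^1\gamma=14\eta$, we have
$$\int_0^1wq\,dt\ge1-1/e-16\eta.\tag{6}$$

**Lemma A.7.** *We have*
$$\mathbb E\Big[\sum_{o\in O:\,p_o<\infty}w(t_o)q(t_o)p_o\Big]\le\mathbb E\Big[\sum_{u\in S}w(t_u)p_u\Big]+\frac{2\,\mathrm{OPT}}N.$$

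*Proof.* A finite price satisfies $p_o\le\sum_ia_i(o)\lambda_i^{-o}(t_o)$. On the event $t_o\ge t$ we have $\lambda_i(t)=\lambda_i^{-o}(t)$, so
$$\mathbb E\big[\lambda_i(t)\mathbf 1[t_o\ge t]\big]=(1-t)\,\mathbb E[\lambda_i^{-o}(t)].$$
Let $R_i(t)=\sum_{o\in O}a_i(o)\mathbf 1[t_o\ge t]$. The left side of the lemma is then at most
$$\int_0^1w(t)q(t)\sum_i\mathbb E\Big[\lambda_i(t)\frac{R_i(t)}{1-t}\Big]dt.\tag{7}$$

Fix $t$ with $q(t)>0$. Then $\gamma(t)<1$, and so $1-t>49\eta^2\ge1/B$. The variable $R_i(t)$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $(1-t)B$. A Chernoff bound gives
$$\mathbb P\big[R_i(t)>(1+\gamma(t))(1-t)B\big]\le e^{-\gamma(t)^2(1-t)B/3}=N^{-49/3}.$$

We always have $\lambda_i(t)R_i(t)/(1-t)\le N^{11}B^2\,\mathrm{OPT}$. These $d$ unlikely events therefore contribute at most $N^{14-49/3}\mathrm{OPT}\le\mathrm{OPT}/N$ to (7).

Outside them we use $q(t)(1+\gamma(t))\le1-2\eta$. Hence (7) is at most
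$$(1-2\eta)B\,\mathbb E\int_0^1w(t)\lambda(t)\,dt+\frac{\mathrm{OPT}}N.$$
Lemma A.6 and $(1-2\eta)(1+2\eta)\le1$ finish the proof. ∎

**Theorem A.8.** *If there is no spike and $j\ge1/\eta$, then PACE has $\mathbb E[f(S)]\ge(1-1/e-135\eta)\mathrm{OPT}$.*

*Proof.* By Lemma A.5, we can apply Lemma A.4 with $\varepsilon=58\eta$. Together with (6) and Lemma A.7, this gives
$$\mathbb E[f(S)]\ge(1-1/e-132\eta)f(O)-2\eta\,\mathrm{OPT}.$$
Now use (5). ∎

### A.3 Small-optimum case

When $j$ is small, the first element of $O$ to arrive may be lost, and it may carry much of the value. On the other hand, the total price quoted to $O$ is negligible.

**Theorem A.9.** *If there is no spike and $j<1/\eta$, then PACE has $\mathbb E[f(S)]\ge(2/3-120\eta)\mathrm{OPT}$.*

*Proof.* For $g\in\Gamma$, let $\bar p_g=p_g$ if $p_g<\infty$ and $f(S_{t_g})<\mathrm{OPT}$. Let $\bar p_g=0$ otherwise.

In the run without $g$, the times with $f(S_t^{-g})<\mathrm{OPT}$ form an interval $[0,T]$. The prices of the elements of $S_T^{-g}$ sum to less than $\mathrm{OPT}$. Lemma A.6 and $w\ge1/e$ therefore give
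$$\mathbb E[\bar p_g]\le\mathbb E\int_0^T\lambda^{-g}(t)\,dt\le\frac{e(1+2\eta+1/N)\,\mathrm{OPT}}B\le\frac{3\,\mathrm{OPT}}B.\tag{8}$$

**Case $j\ge2$.** We claim that
$$f(O)-f(S)\le\sum_{o\in O}\big(\varphi_o\mathbf 1[p_o=\infty]+\bar p_o\big).$$
This is clear if $f(S)\ge\mathrm{OPT}$. Otherwise it follows from (2). Indeed, $h_o(S)$ is zero if $o$ was accepted, at most $\varphi_o$ if its price was infinite, and at most $p_o=\bar p_o$ if it was rejected at a finite price.

Take expectations. By Lemma A.5, (5), (8) and $j/B\le\eta/2$,
$$\mathbb E[f(S)]\ge(2/3-57\eta)f(O)-1.5\eta\,\mathrm{OPT}\ge(2/3-60\eta)\mathrm{OPT}.$$

**Case $j=1$.** Write $O=\{o\}$, and let $g$ be the later of $o$ and $g_1$. Note that $f(g)\ge f(o)$.

The probability that one of the two arrives before $\delta$ is at most $2\delta$. For each of the two, Lemma A.5 bounds by $2\Delta$ the probability that it arrives at an inactive time after the other has been processed. Hence $\mathbb P[p_g=\infty]\le2\delta+4\Delta\le114\eta$.

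Suppose $p_g<\infty$. If $g$ is accepted or $f(S)\ge\mathrm{OPT}$, then $f(S)\ge f(o)$. Otherwise,
$$f(S)\ge f(g)-f(g\mid S_{t_g})\ge f(o)-\bar p_o-\bar p_{g_1}.$$
By (5) and (8),
$$\mathbb E[f(S)]\ge(1-114\eta)f(O)-6\,\mathrm{OPT}/B\ge(1-120\eta)\mathrm{OPT}.\qquad∎$$

### A.4 Proof of the main theorem

*Proof of Theorems 1.2 and 1.3.* LOTTERY accepts at most one element, which is feasible because $B\ge1$. PACE is feasible by Lemma A.2.

If there is a spike, RUMBA runs LOTTERY with probability $1/N$. By Theorem A.1, its expected value is at least $\mathrm{OPT}$.

If there is no spike, RUMBA runs PACE with probability at least $1-\eta$. By Theorems A.8 and A.9, its expected value is at least $(1-1/e-136\eta)\mathrm{OPT}$.

This proves Theorem 1.3, and taking $d=1$ and $B=r=k$ gives the ratio in Theorem 1.2. For each element $u$, the algorithm evaluates only $f(u)$ and $f(S\cup\{u\})$. Besides $S$, it stores $O(d)$ numbers. ∎

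## B Impossibility Result for Byzantine Streams

We hide the green elements among many red groups that look the same but stop arriving early. An algorithm that starts collecting a group will almost always see it stop by the end of the current phase.

*Proof of Theorem 1.1.* Let $m=\lfloor\sqrt{k/(12\ln k)}\rfloor$. We may assume that $k$ is large enough that $m\ge4$.

**The function.** Let $C_1$ be a family of $k^{2(m-1)}$ disjoint groups of $k$ elements each. Define
$$f(S)=1-\prod_{X\in C_1}\Big(1-\frac{|S\cap X|}k\Big).$$
If one element of each group is marked independently and uniformly, then $f(S)$ is the probability that $S$ contains a marked element. So $f$ is monotone and submodular.

**The stream.** For $i<m$, let $C_{i+1}$ be a uniformly random subfamily of $C_i$ of size $|C_i|/k^2$. The single group in $C_m$ is green, and all other elements are red.

Independently, give every element a uniform time, and split $[0,1)$ into $m$ equal phases. An element whose time falls in phase $i$ arrives at that time if its group is in $C_i$. Otherwise it is replaced by a worthless red element at time $1$, so the stream length is fixed.

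Conditioned on the families and on the times drawn for the red groups, the green times are independent and uniform. We have therefore defined a distribution over valid instances, each with $\mathrm{OPT}=1-1/k$.

**Two unlikely events.** The first is that some group draws more than $2k/m$ of its times in one phase. By Chernoff and union bounds, and since $k/(3m)\ge4m\ln k$, this has probability at most
$$m\,k^{2(m-1)}e^{-k/(3m)}\le1/k.$$

The second is that, in some phase $i<m$, the algorithm accepts an element whose group belongs to $C_{i+1}$. Its behavior through phase $i$ is determined by its coins, the times, and $C_1,\dots,C_i$. Given these, each of the at most $k$ groups it used in that phase belongs to $C_{i+1}$ with probability $1/k^2$. So this event has probability at most $m/k$.

**The value.** If neither event occurs, then the algorithm takes elements of each group in at most one phase. The numbers $x_X=|S\cap X|/k$ are then at most $2/m$ and sum to at most $1$. Using $1-x\ge e^{-x/(1-x)}$,
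$$f(S)\le1-\exp\Big(-\frac1{1-2/m}\Big)\le1-e^{-1-4/m}\le1-\frac1e+\frac2m.$$

Thus $\mathbb E[f(S)]\le1-1/e+2/m+(m+1)/k$ over the distribution, and hence on some fixed instance in it. Dividing by $\mathrm{OPT}=1-1/k$ gives the ratio $1-1/e+O(\sqrt{\log k/k})$. ∎
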